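# The Worst Case of GMRES with the Three-Block Splitting Preconditioner over All Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-block splitting (TBS) iteration and preconditioner solve the linear systems of time-periodic eddy current optimal control. Their known convergence factor tends to 1 as the scaled frequency θ grows. We determine whether this loss is real, assuming exact inner solves and measuring residuals in the norm of split preconditioning. For constant conductivity, the eigenvalues lie in two crescents that avoid the real axis, and the TBS iteration always needs at least θ ln(1/δ) steps to reach the tolerance δ. GMRES behaves differently. Let the spectrum of the mass matrix lie in an interval with endpoint ratio κ, let the stiffness matrix be symmetric, and use the standard TBS parameter. Over all such matrices, initial vectors and frequencies, the worst relative residual after 2k steps is exactly 1/T_k((κ+1)/(κ−1)), where T_k is the Chebyshev polynomial. An explicit three-term recurrence satisfies the same bound. A frequency-independent bound is also proved for variable conductivity of bounded contrast.

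**Keywords:** time-periodic eddy current problem; three-block splitting; preconditioner; GMRES; Chebyshev polynomial

## 1. Introduction

The time-periodic eddy current control problem asks for a state $y$ and a control $u$ that minimize

$$\frac12\iint|y-y_d|^2\,dx\,dt+\frac\beta2\iint|u|^2\,dx\,dt\quad\text{subject to}\quad \sigma_c\,\partial_ty+\operatorname{curl}(\nu\operatorname{curl}y)+\varepsilon y=u,$$

where $y$ is periodic in time and has zero tangential trace. Suppose that the target $y_d$ has angular frequency $\omega>0$ and that the conductivity $\sigma_c>0$ is constant. Edge elements then lead to the system [1]

$$Ax=b,\qquad A=B_1+B_2,\qquad B_1=\begin{bmatrix}M&i\theta M\\ i\theta M&M\end{bmatrix},\qquad B_2=\begin{bmatrix}0&-\sqrt\beta K\\ \sqrt\beta K&0\end{bmatrix},\tag{1}$$

with $\theta=\sqrt\beta\,\sigma_c\,\omega$. We assume only that $M,K\in\mathbb R^{n\times n}$ are symmetric and that

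$$\operatorname{sp}(M)\subset[\lambda_-,\lambda_+],\qquad 0<\lambda_-<\lambda_+,\qquad \kappa=\lambda_+/\lambda_-.\tag{2}$$

In 2003, Bai, Golub and Ng [2] introduced the Hermitian and skew-Hermitian splitting iteration. In 2007 [3], they extended it to normal and skew-Hermitian splittings (NSS), of which (1) is an example. For time-harmonic control with semidefinite $K$, parameter-robust block diagonal preconditioners appeared in 2012 and 2013 [4,5]. Preconditioners giving eigenvalues in $[\frac12,1]$ followed in [6,7]. The alternating methods of Zheng, Zhang and Zhu [8], Salkuyeh [9], and Salkuyeh and Pourbagher [10] first multiply the system by a constant block matrix that absorbs the frequency.

In 2021, Li, Shao and Li [1] alternated directly between $B_1$ and $B_2$. Their TBS preconditioner and TBS iteration are

$$P=\frac1{2\alpha}(\alpha I+B_1)(\alpha I+B_2),\qquad x^{(j+1)}=x^{(j)}+P^{-1}(b-Ax^{(j)}),\qquad\alpha>0.\tag{3}$$

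They bounded the spectral radius of $I-P^{-1}A$ by a number $\sigma<1$, which is smallest at $\alpha^*=\sqrt{(1+\theta^2)\lambda_-\lambda_+}$. Their experiments have $\theta\le10^{-2}$. However, $1-\sigma=O(1/\theta)$ for large $\theta$, so the bound says little about the higher harmonics of a periodic target.

This paper asks whether the TBS iteration and preconditioner really deteriorate with the frequency. The iteration does, for every $M$, $K$ and $\alpha$. The preconditioner does not. In the norm (5) below and with $\alpha=\alpha^*$, the GMRES residuals satisfy

$$\sup_{\theta,\,n,\,M,\,K,\,r_0}\frac{\|r_{2k}\|_\alpha}{\|r_0\|_\alpha}=\frac1{T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)},\qquad k=1,2,\dots\tag{4}$$

The right side is the classical worst case of $k$ MINRES steps for the mass matrix alone. The worst-case asymptotic factor per step tends to $s=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as $\theta\to0$, and to $\sqrt s$ as $\theta\to\infty$. In this sense an infinite frequency exactly doubles the work.

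To our knowledge, the bound $\sigma^j$ that follows from [1,3] was the only GMRES estimate for $P$, and it cannot be improved within general NSS theory (Remark 2). We do not claim that TBS is faster than the methods of [4–10], whose inner systems are different. Unlike the analyses there, ours allows $K$ to be indefinite.

The proof rests on a factorization of the iteration matrix and an inequality for its square. Given that inequality, the 2026 spectral set theorem of Crouzeix and Greenbaum [11, Theorem 3], which builds on [12], yields our upper bound up to a factor 2. To obtain the exact constant, we adapt the positivity argument that Beckermann [13] used for Faber polynomials. We also borrow the scaled relative graph [14], the principal pivot transform [15] and the Chebyshev weights of [16].

Section 2 locates the spectrum and treats the TBS iteration. Section 3 proves (4), gives the three-term recurrence, and treats variable conductivity. Section 4 evaluates the bounds for edge elements, and Section 5 concludes.

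## 2. Spectrum of the TBS Iteration Method

Arithmetic and inner solves are exact throughout. We write $\|\cdot\|$ for the 2-norm, $\operatorname{Re}Z=(Z+Z^*)/2$, and $q(z)=(1-z)/(1+z)$. Define

$$V=q(B_1/\alpha)\,q(B_2/\alpha),\qquad \|r\|_\alpha=\|(\alpha I+B_1)^{-1}r\|.\tag{5}$$

Since $2\alpha A=(\alpha I+B_1)(\alpha I+B_2)-(\alpha I-B_1)(\alpha I-B_2)$, we have

$$I-V=2\alpha(\alpha I+B_1)^{-1}A(\alpha I+B_2)^{-1}.\tag{6}$$

Thus $V$ is similar to $I-P^{-1}A$. One step of (3) multiplies the scaled residual $(\alpha I+B_1)^{-1}(b-Ax)$ by $V$.

The frequency is described by

$$\phi=\arctan\theta,\qquad c=\cos\phi,\qquad\tau=\tan(\phi/2),$$

and the choice of $\alpha$ by

$$\ell=\max_\pm\Big|\ln\frac{\lambda_\pm}{c\alpha}\Big|,\quad C=\cosh\ell,\quad S=\sinh\ell,\quad s=\tanh\frac\ell2,\quad d=\frac CS=\frac{s+s^{-1}}2.$$

The number $\ell$ is smallest at $\alpha=\alpha^*$, where $s=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $d=d_*:=\frac{\kappa+1}{\kappa-1}$. Finally, define $\sigma,\eta>0$ by

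$$\sigma^2=\frac{C-c}{C+c}=\frac{s^2+\tau^2}{1+s^2\tau^2},\qquad \eta^2=\frac{C+S\sin\phi-c}{C+S\sin\phi+c}=\Big(\frac{s+\tau}{1+s\tau}\Big)^2.\tag{7}$$

The second expressions follow from the half-angle formulas. We have $\tau<\sigma<\eta<1$, and $\sigma$ is the bound of [1].

**Lemma 1.** *There are Hermitian matrices $R$ and $H$, with $R^2=I$ and $e^{-\ell}I\le H\le e^\ell I$, such that*

$$V=q(D)R,\qquad D=e^{i\phi}H.$$

*Write $x=x_++x_-$ with $Rx_\pm=\pm x_\pm$, and put $\tilde V=RVR$. Then, for $v=Dx$,*

$$(I+\tilde V)(x+v)=2(x_++v_-),\qquad (I-\tilde V)(x+v)=2(v_++x_-).\tag{8}$$

**Proof.** Let $X=\begin{bmatrix}0&I\\ I&0\end{bmatrix}$. The matrix $B_2$ is skew-Hermitian and $XB_2X=-B_2$. So $U=q(B_2/\alpha)$ is unitary and $XUX=U^*$. Hence $R=XU$ is unitary and Hermitian, and $V=q(B_1/\alpha)XR$.

In the orthonormal basis given by $\frac1{\sqrt2}\begin{bmatrix}I&I\\ I&-I\end{bmatrix}$, we have $X=\operatorname{diag}(I,-I)$ and $B_1=\operatorname{diag}(F,F^*)$, where $F=M+i\theta M$. Because $-q(z)=q(1/z)$,

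$$q(B_1/\alpha)X=q(D),\qquad D=\operatorname{diag}\big(F/\alpha,\ \alpha(F^*)^{-1}\big).\tag{9}$$

As $F=e^{i\phi}M/c$, we may take $H=\operatorname{diag}\big(M/(c\alpha),\,c\alpha M^{-1}\big)$. Lastly, $\tilde V(x+v)=Rq(D)(I+D)x=R(x-v)$, which gives (8). □

Define

$$E=\{\mu\in\mathbb C:\ |\mu|\le\sigma,\ \ \theta(1-|\mu|^2)\le2|\operatorname{Im}\mu|\}.$$

This is the disk of radius $\sigma$ with a lens removed. The lens has vertices $\pm1$ and its boundary passes through $\pm i\tau$, so two crescents remain. Their outer arcs form the set

$$\Gamma=\{\sigma e^{i\psi}:|\cos\psi|\le h\},\qquad h=\frac S{\sqrt{C^2-c^2}}\in(1/d,1).$$

**Theorem 1.** *(Spectral region theorem). Assume (2), and let $\alpha,\theta>0$.*

*(a) For all $x$, $\tau\|x\|\le\|Vx\|\le\sigma\|x\|$. Hence (3) needs at least $\theta\ln(1/\delta)$ steps to reduce any nonzero $\|r_0\|_\alpha$ by the factor $\delta\in(0,1)$.*

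*(b) $\operatorname{sp}(V)\subset E$. On each compact subset of $\mathbb C\setminus E$, the norm $\|(V-\mu I)^{-1}\|$ is bounded independently of $n$, $M$ and $K$.*

*(c) For $n=1$ and $K>0$, the matrix $V$ is normal. The eigenvalues that occur in this case include a dense subset of $\Gamma$. If $\alpha=\alpha^*$, they are dense in $E$.*

**Proof.** The matrix $N=q(D)$ is normal, and its eigenvalues have the form

$$q_t=q(e^{t+i\phi})=-\frac{\sinh t+i\sin\phi}{\cosh t+c},\qquad |t|\le\ell.$$

These numbers satisfy

$$|q_t|^2=\frac{\cosh t-c}{\cosh t+c}\in[\tau^2,\sigma^2],\qquad \theta(1-|q_t|^2)=-2\operatorname{Im}q_t.\tag{10}$$

(a) The norm bounds follow from $V=NR$ and (10). The step count follows from $\ln(1/\tau)=\operatorname{arsinh}(1/\theta)\le1/\theta$.

(b) For $|\mu|>\sigma$, use $\|V\|\le\sigma$. By (10), $N-i\theta^{-1}I$ is $\sqrt{1+\theta^{-2}}$ times a unitary matrix. Also,

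$$(V-\mu I)R=(N-i\theta^{-1}I)-(\mu R-i\theta^{-1}I).$$

So the smallest singular value of $V-\mu I$ is at least

$$\sqrt{1+\theta^{-2}}-\sqrt{|\mu|^2+2|\operatorname{Im}\mu|/\theta+\theta^{-2}}.$$

This is continuous in $\mu$ and positive in the open lens.

(c) Let $M=c\alpha e^t$ and $\chi=2\arctan(\sqrt\beta K/\alpha)$, which can be any number in $(0,\pi)$. Then $U$ is a plane rotation through $-\chi$, and $q(B_1/\alpha)=(\operatorname{Re}q_t)I+i(\operatorname{Im}q_t)X$. Thus $V/|q_t|$ is unitary, and

$$\det V=|q_t|^2,\qquad\operatorname{tr}V=2\operatorname{Re}q_t\cos\chi.$$

As $K$ varies, the eigenvalues are therefore dense in $\{|\mu|=|q_t|,\ |\operatorname{Re}\mu|\le|\operatorname{Re}q_t|\}$. By (10), this set is $E\cap\{|\mu|=|q_t|\}$.

One of the choices $M=\lambda_\pm$ gives $|t|=\ell$, and hence $\Gamma$. If $\alpha=\alpha^*$, then $t$ covers $[-\ell,\ell]$ and $|q_t|$ covers $[\tau,\sigma]$. This exhausts $E$. □

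**Remark 1.** Theorem 3 of [1] places the eigenvalues of $P^{-1}A$ in $(0,2)$. This is true of their real parts. By part (b), none of the eigenvalues is real when $\theta>0$.

## 3. GMRES with the TBS Preconditioner

We apply GMRES to the split preconditioned matrix (6), so that it minimizes $\|r_j\|_\alpha$. For every polynomial $p$ with $\deg p\le j$ and $p(1)=1$,

$$\|r_j\|_\alpha\le\|p(V)\|\,\|r_0\|_\alpha.\tag{11}$$

Since $V$ is in general not normal, Theorem 1 does not give a sharp bound for $\|p(V)\|$. The main step is the following inequality.

**Lemma 2.** *For all $x$,*

$$\|x\|^2-\|V^2x\|^2\le cC\,\|x-V^2x\|^2.\tag{12}$$

**Proof.** We may replace $V$ by the unitarily similar matrix $\tilde V$. Since $\|\tilde V\|<1$, the matrix $Y=q(\tilde V)$ exists and is invertible. By (8), $Y$ maps $x_++v_-$ to $v_++x_-$ whenever $v=e^{i\phi}Hx$. In other words, $Y$ is a principal pivot transform of $D$.

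Partition $H$ according to the eigenspaces of $R$. Solving for $v_+$ and $x_-$ gives

$$Y=\begin{bmatrix}e^{i\phi}(H_{11}-H_{12}H_{22}^{-1}H_{21})&H_{12}H_{22}^{-1}\\ -H_{22}^{-1}H_{21}&e^{-i\phi}H_{22}^{-1}\end{bmatrix}.$$

The off-diagonal blocks cancel in the Hermitian part, so

$$\operatorname{Re}Y\le c\operatorname{diag}(H_{11},H_{22}^{-1}).$$

Exchanging the roles of the two eigenspaces turns $Y$ into $Y^{-1}$, so

$$\operatorname{Re}Y^{-1}\le c\operatorname{diag}(H_{11}^{-1},H_{22}).$$

The eigenvalues of $H_{jj}$ lie in $[e^{-\ell},e^\ell]$, and thus $H_{jj}+H_{jj}^{-1}\le2CI$. Consequently,

$$Z:=\tfrac12(Y+Y^{-1})=(I+\tilde V^2)(I-\tilde V^2)^{-1}\quad\text{satisfies}\quad\operatorname{Re}Z\le cCI.$$

Evaluating this inequality on the vector $(I-\tilde V^2)x$ gives (12). □

For a square matrix $W$, let $\mathcal G(W)$ be the set of $w\in\mathbb C$ such that

$$\operatorname{Re}w=\operatorname{Re}(x^*Wx),\qquad|w|=\|Wx\|\tag{13}$$

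for some unit vector $x$. This is the scaled relative graph of [14]. Note that (13) implies $|1\pm w|=\|x\pm Wx\|$.

**Lemma 3.** *Let $e(w)$ be a polynomial of degree at most one, and let $z_1,z_2$ be the roots of*

$$z^2-e(w)z+w=0.\tag{14}$$

*Put $f_k(w)=z_1^k+z_2^k$, so that $f_0=2$, $f_1=e$ and $f_{k+1}=ef_k-wf_{k-1}$. Let $\Delta\supset\mathcal G(W)$ be compact and let $\rho>0$. If $|z_1|,|z_2|\le\rho$ for all $w\in\partial\Delta$, then $\|f_k(W)\|\le2\rho^k$ for all $k$.*

**Proof.** For small $|t|$,

$$\frac{1-t^2w}{1-te(w)+t^2w}=\frac12\sum_{j=1}^2\frac{1+tz_j}{1-tz_j}=1+\sum_{k\ge1}f_k(w)t^k.\tag{15}$$

The maximum principle gives $|f_k|\le2\rho^k$ on $\Delta$. For $w\in\Delta$, the series therefore converges when $|t|<1/\rho$, and so $|z_1|,|z_2|\le\rho$.

Fix such a $t$, and let $p_1(w)$ and $p_2(w)$ be the denominator and numerator on the left of (15). The middle expression shows that $\operatorname{Re}(\bar p_1p_2)>0$ on $\Delta$.

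Let $x$ be a unit vector. Since $|x^*Wx|\le\|Wx\|$, (13) has solutions $w,\bar w\in\Delta$, and $x^*Wx=\lambda w+(1-\lambda)\bar w$ for some $\lambda\in[0,1]$. As $p_1$ and $p_2$ have degree at most one, expanding both sides gives

$$(p_1(W)x)^*p_2(W)x=\lambda\,\overline{p_1(w)}\,p_2(w)+(1-\lambda)\,\overline{p_1(\bar w)}\,p_2(\bar w).$$

The right side has positive real part. Hence $p_1(W)$ is invertible, and

$$\Phi(t)=p_2(W)p_1(W)^{-1}=I+\sum_{k\ge1}f_k(W)t^k$$

is analytic with $\operatorname{Re}\Phi(t)\ge0$ for $|t|<1/\rho$. For $0<r<1/\rho$ and $k\ge0$,

$$r^kf_k(W)=\frac1\pi\int_0^{2\pi}e^{-ik\psi}\operatorname{Re}\Phi(re^{i\psi})\,d\psi.$$

The right side equals $2I$ for $k=0$. The Cauchy–Schwarz inequality now gives $r^k\|f_k(W)\|\le2$. Let $r\to1/\rho$. □

We shall use Lemma 3 with $W=V^2$ and

$$e(w)=\frac{(C+c)w+C-c}S=2d\,\frac{w+\sigma^2}{1+\sigma^2}.\tag{16}$$

At $w=1$ the roots of (14) are $s^{\pm1}$, so $f_k(1)=2T_k(d)$. The recurrence for $f_k/f_k(1)$ gives Algorithm 1, which needs no inner products. There $\mathcal S(x)$ denotes the result of two steps of (3) started at $x$.

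---

**Algorithm 1** Accelerated TBS iteration from a given $x^{(0)}$

1. Set $\varpi_0=2$, $v_0=\mathcal S(x^{(0)})$ and $x^{(2)}=(v_0+\sigma^2x^{(0)})/(1+\sigma^2)$.
2. For $k=1,2,\dots$, compute $v_k=\mathcal S(x^{(2k)})$, $\varpi_k=\big(1-\varpi_{k-1}/(4d^2)\big)^{-1}$ and

$$x^{(2k+2)}=\varpi_k\,\frac{v_k+\sigma^2x^{(2k)}}{1+\sigma^2}+(1-\varpi_k)\,v_{k-1}.$$

---

**Theorem 2.** *(Convergence theorem). Assume (2), and let $\alpha,\theta>0$ and $k\ge1$. The residuals of GMRES and of Algorithm 1 satisfy*

$$\frac{\|r_{2k}\|_\alpha}{\|r_0\|_\alpha}\le\frac{\eta^k}{T_k(d)}\le2(s\eta)^k.$$

*In particular, for $\alpha=\alpha^*$ this ratio is below $1/T_k(d_*)$ at every frequency.*

**Proof.** By induction, $\varpi_k=2dT_k(d)/T_{k+1}(d)$, and Algorithm 1 multiplies the initial scaled residual by $f_k(V^2)/(2T_k(d))$. In view of (11), it is enough to prove $\|f_k(V^2)\|\le2\eta^k$.

By Theorem 1(a) and Lemma 2, $\mathcal G(V^2)$ is contained in

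$$\Delta=\{w:\ |w|\le\sigma^2,\ \ 1-|w|^2\le cC|1-w|^2\}.$$

At each boundary point of $\Delta$, one of the two inequalities is an equality.

First let $w=\mu^2$ with $\mu=\sigma e^{i\psi}$. After multiplication by $(C+c)^2/(4cC)$, the second inequality reads $1\le C^2-(C^2-c^2)\cos^2\psi$. Thus $\mu\in\Gamma$. For any $\mu\ne0$, the roots of (14) at $w=\mu^2$ are

$$z=\mu a^{\pm1},\qquad a+\frac1a=\frac1h\Big(\frac\mu\sigma+\frac\sigma\mu\Big).\tag{17}$$

For $\mu\in\Gamma$ the right side lies in $[-2,2]$. So $|a|=1$ and $|z|=\sigma<\eta$.

Next let $1-|w|^2=cC|1-w|^2$. Then $\zeta=(1+w)/(1-w)$ equals $cC+it$ for some real $t$. Define $\xi$ up to sign by $\xi^2=S^2\sin^2\phi-t^2$. Direct expansion gives

$$|\zeta\pm1|^2=(C\pm c)^2-\xi^2.$$

The condition $|w|=|\zeta-1|/|\zeta+1|\le\sigma^2$ therefore means that $\xi^2\ge0$. So $\xi$ is real and $|\xi|\le S\sin\phi$.

Equation (14) becomes

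$$S(\zeta+1)z^2-2(C\zeta-c)z+S(\zeta-1)=0.$$

Since $(C\zeta-c)^2-S^2(\zeta^2-1)=\xi^2$, its roots are

$$z=\frac{cS^2+\xi+iCt}{S(\zeta+1)},$$

one for each sign of $\xi$. Hence

$$|z|^2=\frac{C^2-(\xi-c)^2}{(C+c)^2-\xi^2}=\frac{C+\xi-c}{C+\xi+c}\le\eta^2.$$

Lemma 3 applies with $\rho=\eta$. □

Theorem 2 has two immediate consequences for $\alpha=\alpha^*$. Each cycle of restarted GMRES($m$), $m\ge2$, multiplies $\|r\|_\alpha$ by at most $1/T_{\lfloor m/2\rfloor}(d_*)$. Also, the condition number of $\alpha^*I+B_1$ is at most

$$|1+\sqrt\kappa\,e^{i\phi}|\big/|1+e^{i\phi}/\sqrt\kappa|=\sqrt\kappa.$$

So right preconditioned GMRES obeys the bound of Theorem 2 in the Euclidean norm, with an extra factor $\sqrt\kappa$.

We turn to lower bounds. Let $G_j(\theta,\alpha)$ be the supremum of the GMRES ratio $\|r_j\|_\alpha/\|r_0\|_\alpha$ over all $n$, all symmetric $M,K$ satisfying (2), and all $r_0\ne0$.

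**Theorem 3.** *(Sharpness and optimal parameter theorem). Let $k\ge1$.*

*(a) For all $\theta,\alpha>0$, we have $G_{2k}(\theta,\alpha)\ge(s\sigma)^k$. This lower bound is smallest at $\alpha=\alpha^*$.*

*(b) Identity (4) holds, and no choice of $\alpha$ based on $\theta$ and $\lambda_\pm$ improves it:*

$$\sup_{\theta>0}G_{2k}(\theta,\alpha^*)=\lim_{\theta\to\infty}\ \inf_{\alpha>0}G_{2k}(\theta,\alpha)=\frac1{T_k(d_*)}.$$

*(c) Let $\alpha=\alpha^*$, and let $g$ be the Green function of $\mathbb C\setminus E$ with pole at infinity. For each $\theta>0$,*

$$\lim_{j\to\infty}G_j(\theta,\alpha^*)^{1/j}=e^{-g(1)}\in\big[\sqrt{s\sigma},\ \sqrt{s\eta}\,\big].$$

*All three statements remain true if $K$ is required to be positive definite.*

**Proof.** For a compact set $\Sigma$, put

$$\epsilon_j(\Sigma)=\min\Big\{\max_\Sigma|p|:\ \deg p\le j,\ p(1)=1\Big\}.$$

If $V$ is normal, the largest GMRES ratio over all initial residuals equals $\epsilon_j(\operatorname{sp}V)$ [17,18]. Direct sums of the examples in Theorem 1(c) give normal matrices $V$, with $K>0$, whose spectra contain arbitrarily fine finite subsets of $\Gamma$. The polynomials with $\deg p\le j$ and $\max_\Gamma|p|=1$ are equicontinuous on $\Gamma$, so we may pass to the limit. The same argument applies to $E$ when $\alpha=\alpha^*$. Therefore

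$$G_j(\theta,\alpha)\ge\epsilon_j(\Gamma),\qquad G_j(\theta,\alpha^*)\ge\epsilon_j(E).\tag{18}$$

(a) By (17) and $h<1$, the two roots at $w=\mu^2\neq0$ have equal modulus only when $\mu\in\Gamma$. At $\mu=0$ they are $0$ and $e(0)>0$. So the root $z_1(\mu)$ of larger modulus is analytic and nonzero on $\mathbb C\setminus\Gamma$. It grows like $\mu^2$ at infinity, its modulus tends to $\sigma$ on $\Gamma$, and $z_1(1)=1/s$.

For $\deg p\le2k$, the maximum principle applied to $p/z_1^k$ gives $s^k|p(1)|\le\sigma^{-k}\max_\Gamma|p|$. Hence $\epsilon_{2k}(\Gamma)\ge(s\sigma)^k$. Both $s$ and $\sigma$ increase with $\ell$, which is smallest at $\alpha^*$.

(b) Let $\Gamma_0=\{e^{i\psi}:|\cos\psi|\le1/d_*\}$. Suppose that $\deg p\le2k$ and $|p|\le1$ on $\Gamma_0$. The function

$$\tfrac12\big(e^{-ik\psi}p(e^{i\psi})+e^{ik\psi}p(e^{-i\psi})\big)$$

is a polynomial of degree at most $k$ in $\cos\psi$, and is bounded by 1 for $|\cos\psi|\le1/d_*$. The extremal property of $T_k$ gives $|p(1)|\le T_k(d_*)$. These polynomials $p$ form a bounded set in a finite-dimensional space. Thus $|p(1/\sigma)|\le T_k(d_*)+o(1)$ as $\sigma\to1$, uniformly in $p$.

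For every $\alpha$ we have $h>1/d\ge1/d_*$, so $\sigma\Gamma_0\subset\Gamma$. Moreover, $\tau<\sigma<1$, and $\tau\to1$ as $\theta\to\infty$. Rescaling the variable by $\sigma$, we obtain

$$\epsilon_{2k}(\Gamma)\ge\frac1{T_k(d_*)+o(1)}\qquad(\theta\to\infty),$$

uniformly in $\alpha$. Together with (18) and Theorem 2, this proves (b).

(c) The set $E$ consists of two disjoint closed Jordan regions, and $1\notin E$. For such a set it is classical that $\epsilon_j(E)^{1/j}\to e^{-g(1)}$, and that $|p(\mu)|\le e^{jg(\mu)}\max_E|p|$ when $\deg p\le j$; see [19].

Apply Cauchy's formula for $p(V)$ on the level curve $g=\delta$, with $\delta>0$ small. Theorem 1(b) and (11) give $G_j\le c_\delta e^{j\delta}\epsilon_j(E)$, where $c_\delta$ does not depend on $j$. With (18), letting $\delta\to0$ yields the limit. Its two bounds come from (a) and Theorem 2. □

By (7), $\sigma$ and $\eta$ both tend to $s$ as $\theta\to0$, and to 1 as $\theta\to\infty$. This gives the limiting factors $s$ and $\sqrt s$ stated in Section 1. Formula (7) also gives

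$$\ln\frac1{s\sigma}=\int_{s\tau}^{\tau/s}\frac{dt}{t(1+t^2)},\qquad\ln\frac1{s\eta}=\int_{s\tau}^{\tau/s}\frac{dt}{t(1+t)}.$$

The ratio of the integrands is at most $(1+\sqrt2)/2<1.21$. At every frequency, Algorithm 1 with $\alpha^*$ therefore needs, asymptotically in the tolerance, at most 21% more TBS steps than worst-case GMRES with any $\alpha$.

**Remark 2.** The relation $XB_2=-B_2X$ is essential. Suppose that $B_2$ is replaced by an arbitrary skew-Hermitian matrix commuting with $B_1$. Then $V$ is normal, and its spectrum can be arbitrarily dense in the whole circle $|\mu|=\sigma$. The worst GMRES ratio is then $\sigma^j$, which tends to 1 as $\theta\to\infty$.

For constant conductivity, the frequency can also be removed by changing the method, in the spirit of [8–10], because

$$e^{-i\phi X/2}Ae^{-i\phi X/2}=c^{-1}\operatorname{diag}(M,M)+B_2.$$

For variable conductivity, $\theta M$ is replaced by $\Theta=\sqrt\beta\,\omega M_c$, where $M_c$ is the mass matrix weighted by $\sigma_c(x)$. This rotation is then unavailable, but Lemma 3 still applies.

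**Theorem 4.** *(Variable conductivity theorem). In (1), replace $\theta M$ by a real symmetric positive semidefinite matrix $\Theta$. Let $\operatorname{sp}(M+\Theta)\subset[\hat\lambda_-,\hat\lambda_+]\subset(0,\infty)$, $\hat\kappa=\hat\lambda_+/\hat\lambda_-$ and $\alpha=(\hat\lambda_-\hat\lambda_+)^{1/2}$. Then, for every symmetric $K$, GMRES satisfies*

$$\|r_j\|_\alpha\le2\exp\big(-j/\sqrt{32\hat\kappa}\big)\,\|r_0\|_\alpha.$$

*If $\inf\sigma_c>0$, one can take $\hat\kappa\le\kappa\sup\sigma_c/\inf\sigma_c$, independently of $\beta$ and $\omega$.*

**Proof.** The factorization $V=q(D)R$ and formulas (8) and (9) hold unchanged with $F=M+i\Theta$. Since $\operatorname{Re}F>0$, we have $\|V\|<1$.

Put $J=M+\Theta$. Then

$$e^{-i\pi/4}F=\frac{J+i(\Theta-M)}{\sqrt2},\qquad -J\le\Theta-M\le J.$$

Hence $\|J^{-1/2}FJ^{-1/2}\|\le1$. So $\|x\|^2$, $\|Fx\|^2/\alpha^2$ and $\|F^*x\|^2/\alpha^2$ are each at most $x^*Jx/\hat\lambda_-$.

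The relation $v=Dx$ reads $v=Fx/\alpha$ in the first block of (9), and $x=F^*v/\alpha$ in the second. With $\gamma=\sqrt{8\hat\kappa}$, adding the estimates for the two blocks gives

$$\|x\|^2+\|v\|^2\le\gamma\operatorname{Re}(e^{-i\pi/4}x^*v).$$

Let $a=x_++v_-$ and $a'=v_++x_-$. The left side equals $\|a\|^2+\|a'\|^2$, while

$$|x^*v|\le\|x_+\|\|v_+\|+\|v_-\|\|x_-\|\le\|a\|\|a'\|.$$

It follows that $\|a\|\le\Lambda\|a'\|$, where $\Lambda=\sqrt{\gamma^2-1}$. Since $x+v=(I+D)x$ is arbitrary, (8) shows that

$$\mathcal G(V)\subset\Delta=\{w:\ |w|\le1,\ |1+w|\le\Lambda|1-w|\}.$$

Take $e(w)=\gamma(1+w)/\Lambda$. The substitution $w=(\Lambda\zeta-1)/(\Lambda\zeta+1)$ identifies $\Delta$ with the half-disk $|\zeta|\le1$, $\operatorname{Re}\zeta\ge0$. The roots of (14) are

$$z=\frac{\gamma\zeta\pm\sqrt{1+\zeta^2}}{\Lambda\zeta+1}.$$

On the diameter, $|z|=1$. On the semicircle, with $\xi=\operatorname{Re}\zeta$,

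$$|z|^2=\frac{\gamma^2+2\xi\pm2\gamma\sqrt{\xi(1+\xi)}}{\gamma^2+2\Lambda\xi}\le\frac{(\gamma+1)(\gamma+2\xi)}{\Lambda(\gamma+2\xi)}=\frac{\gamma+1}\Lambda=:\rho^2.$$

Lemma 3 gives $\|f_j(V)\|\le2\rho^j$. At $w=1$ the roots are $\rho^{\pm2}$, so $f_j(1)\ge\rho^{2j}$. Since $\ln\rho^2=\operatorname{artanh}(1/\gamma)\ge1/\gamma$, the bound follows from (11).

The last assertion follows from $(\inf\sigma_c)M\le M_c\le(\sup\sigma_c)M$. □

## 4. Numerical Example

The numbers in this section are evaluations of the proved bounds, not measured iteration counts.

**Example 1.** Take constant conductivity and lowest-order Nédélec elements on a uniform mesh of isosceles right triangles in the unit square. Up to the orientation of the edges, the element mass matrix is

$$\frac16\begin{bmatrix}2&1&0\\1&2&0\\0&0&1\end{bmatrix},$$

with eigenvalues $\frac16,\frac16,\frac12$. After the boundary condition is imposed, every remaining edge belongs to two triangles. So $\operatorname{sp}(M)\subset[\frac13,1]$ on every such mesh, and we may take $\kappa=3$ and $d_*=2$.

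**Table 1.** Steps needed to reduce $\|r\|_\alpha$ by the factor $10^{-5}$, for any mesh size and any $r_0\neq0$.

| Method | $\theta=10^{-2}$ | $1$ | $10$ | $10^2$ | $10^3$ |
|---|---|---|---|---|---|
| TBS iteration, any $\alpha$: at least | 3 | 14 | 116 | 1152 | 11,513 |
| TBS iteration, $\alpha^*$: at most | 9 | 17 | 134 | 1330 | 13,294 |
| GMRES or Algorithm 1, $\alpha^*$: at most | 10 | 14 | 18 | 20 | 20 |

The rows of Table 1 come from $\tau^j$, $\sigma^j$ and $\eta^k/T_k(2)$. The second row is also the guarantee for GMRES that follows from [1,3]. Since $T_{10}(2)=262{,}087$, twenty steps suffice at every frequency. Each cycle of GMRES(5), the restart length used in [1], divides $\|r\|_\alpha$ by at least $T_2(2)=7$.

## 5. Conclusions

The TBS iteration and the TBS preconditioner respond differently to the frequency. For constant conductivity and exact inner solves, the number of stationary steps grows at least linearly in $\theta$. With the parameter $\alpha^*$, the worst GMRES residual ratio over all frequencies, in the norm $\|\cdot\|_\alpha$, is exactly $1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$ after $2k$ steps. Algorithm 1 meets this bound without orthogonalization. Independence of the frequency persists for variable conductivity of bounded contrast, although the constant in Theorem 4 is not claimed to be sharp.
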